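# Heated Langevin Dynamics: Escaping Third-Order Saddle Points via Lyapunov Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with injected noise escapes strict saddle points in polynomial time. At a third-order saddle the Hessian is positive semidefinite, and only the cubic term of the Taylor expansion shows a way down. Jin, Netrapalli, Ge, Kakade and Jordan asked whether a simple variant of gradient descent can efficiently escape these points too. We show that it can. The algorithm adds isotropic Gaussian noise whose amplitude *grows* geometrically, and switches the noise off once the function value has dropped. It finds an approximate third-order stationary point with polynomially many gradient and function evaluations. We also show that, at any small constant noise level, some third-order saddle holds the iterates for a time exponential in the dimension. Following Chen, Sekhari and Sridharan, we study a hitting time of the Langevin diffusion. The proof controls its tail through a Poincaré inequality and norms of growing exponent.

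## 1 Introduction

Our subject is the problem
$$\min_{w\in\mathbb R^d}F(w)$$
for smooth non-convex $F$, where one can hope to meet only necessary conditions for a local minimum. There are three such conditions of order at most three:

- the gradient vanishes;
- the Hessian is positive semidefinite;
- the third derivative vanishes on the kernel of the Hessian.

A point that meets the first two but not the last is a *third-order saddle*. The origin is one for $x^3+y^2$, and also for the three-layer loss $(xyz-1)^2$. Anandkumar and Ge (2016) showed how to meet all three conditions approximately in polynomial time, and that fourth-order local minima are NP-hard to find. Their algorithm diagonalizes the Hessian and projects the third derivative onto its low eigenspaces.

The first two conditions need much less work. It suffices to run Gradient Langevin Dynamics,
$$w_{k+1}=w_k-\eta\nabla F(w_k)+\sqrt{2\eta}\,b_{k+1}\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d),\tag{1}$$
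at a small constant temperature $b_k^2$. This was shown by Jin et al. (2021), building on Ge et al. (2015) and Jin et al. (2017). In their concluding section, Jin et al. (2021) ask whether simple variants of gradient descent can also find third-order stationary points efficiently. One could reconstruct every derivative by finite differences and simulate Anandkumar and Ge. The interest of the question is whether a descent dynamics like (1) finds the way down unaided.

Existing analyses of (1) rely on a linear instability, and a third-order saddle has none. There is also a real obstruction. Fluctuations in the stable coordinates exert a force on the flat ones through the cubic term, and in high dimension this force can close the exit.

Chen, Sekhari and Sridharan (2024) introduced a way to analyze (1) without describing its trajectories. They form a Lyapunov potential from the time the Langevin diffusion takes to hit a sublevel set, and control it by the following inequality.

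**Definition 1.1.** The Poincaré constant $C_{\rm PI}(\pi)$ of a probability measure $\pi$ is the least constant such that $\operatorname{Var}_\pi f\le C_{\rm PI}(\pi)\int\|\nabla f\|^2d\pi$ for all smooth $f$.

They study global optimization at one temperature, assuming a Poincaré inequality for the Gibbs measure. We take their hitting-time viewpoint near a saddle while the temperature rises. No isoperimetric assumption is needed, because the inequality is used only while the local Gibbs measure is nearly Gaussian.

### 1.1 Our Contributions

Normalize $F$ so that its first three derivatives are 1-Lipschitz, and let $\Delta=F(w_{\rm init})-\inf F$.

1. **Theorem 2.1.** Gradient descent with occasional runs of (1) finds, with high probability, a point such that:
   - the gradient has norm at most $\varepsilon$;
   - the Hessian is at least $-\gamma I$;
   - the third derivative has Frobenius norm $\widetilde O(d^{7/4}\sqrt\gamma)$ on the Hessian eigenspaces with eigenvalue at most $\gamma$.

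   This holds for every $\varepsilon\le\gamma^2/(d^2\,\mathrm{polylog})$, and for $\Delta\ge1$ it takes
   $$\widetilde O\left(\frac{\Delta}{\varepsilon^2}+\frac{d^4\Delta}{\gamma^5}\right)$$
   evaluations of $F$ and $\nabla F$. This answers the question of Jin et al. (2021).
2. **Theorem 2.2.** One run of (1) with growing noise escapes a third-order saddle with inverse polylogarithmic probability. No gap in the spectrum of the Hessian is assumed.
3. **Theorem 3.1.** For every step size $\eta\le1$ and small constant temperature, some third-order saddle holds (1) for $e^{\Omega(d)}$ steps.

These results compare with earlier work as follows.

1. Anandkumar and Ge (2016) is the closest work, and our notion of stationarity is modelled on theirs. Their method acts once the restricted Frobenius norm exceeds order $d^{3/2}\sqrt\gamma$. We lose a factor $\widetilde O(d^{1/4})$ in this threshold and never form a Hessian, an eigenvector or a tensor. The later methods of Cartis et al. (2018) and Zhu et al. (2022) also use higher-order models.
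2. Zhang et al. (2017) bound hitting times of Langevin dynamics through a restricted Cheeger constant. Their guarantee for general smooth functions is of second order.
3. Pemantle (1991) and Karatapanis (2021) study stochastic approximation at degenerate critical points in one dimension, where the obstruction above is absent.

| Method | Information used | Guarantee |
|---|---|---|
| Constant noise (Jin et al., 2021) | $\nabla F$ | Second order; can stall at third order (Theorem 3.1) |
| Anandkumar and Ge (2016) | Derivatives up to $\nabla^3F$ | Third order, polynomial time |
| Growing noise (Theorem 2.1) | $F,\ \nabla F$ | Third order, polynomial time |

To our knowledge, Theorem 2.1 is the first polynomial third-order guarantee for gradient descent with injected noise. We have not optimized the exponents, and we do not determine the best possible dependence on $d$.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb B_r$ is the open ball of radius $r$ about the origin. $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of logarithms of the parameters. We write $\chi(\nu\|\pi)=\|d\nu/d\pi-1\|_{L^2(\pi)}$.

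## 2 Lyapunov Potentials and Third-Order Saddles

### 2.1 Our Strategy

Suppose for now that $F(a+u)-F(a)=\frac12H[u,u]+C(u)$, where $H\succeq0$ and $C$ is a cubic form. Let the noise amplitude be $b=b_0e^{\gamma t}$. In the variable $v=(w-a)/b$, the continuous-time version of (1) is
$$dv=-\big((H+\gamma I)v+b\nabla C(v)\big)dt+\sqrt2\,dB.$$
Its Gibbs weight is $\mu_b=e^{-bC}\pi$, where $\pi=\mathcal N(0,(H+\gamma I)^{-1})$. Heating therefore confines the flat directions and gradually strengthens the cubic term.

Our potential $\Phi$ is the probability, given the current position and time, that the diffusion has not hit a low sublevel set by the end of the run. We control it in three steps.

**A Poincaré inequality gives a small advantage.** While $bC$ is small, the law $\nu$ of $v$ stays close to the normalized Gibbs measure, after a truncation of $C$. Since $C$ is odd, $\mu_b$ has mass greater than one. It follows that $\|d\nu/d\mu_b\|_{L^2(\mu_b)}\le1-p$ for a small $p>0$.

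**The potential preserves the advantage.** The diffusion at a fixed $b$ contracts every $L^q(\mu_b)$. If we take $q=b/\theta$ with $\theta$ constant, then
$$\|\Phi\|_{L^q(\mu_b)}=\|e^{-\theta C}\Phi\|_{L^q(\pi)},$$
and the right side is increasing in $q$. So this norm of the potential is monotone in time, however slowly the diffusion mixes.

**The advantage becomes a hitting probability.** The points above the target level have weight $e^{\widetilde O(d)}$. The probability of not hitting is thus at most $(1-p)e^{\widetilde O(d)/q}$. This is below one once the noise has grown by a further factor $\widetilde O(d/p)$.

We differ from Chen, Sekhari and Sridharan in several ways. We use the tail of the hitting time instead of its moment generating function. We also discretize by Girsanov's theorem, as in Dalalyan (2017) and Raginsky et al. (2017), so we need no regularity of $\Phi$. Varying the exponent of a norm along a diffusion goes back to Gross (1975), and tracking a moving Gibbs measure by a Poincaré inequality goes back to Holley and Stroock (1988).

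### 2.2 Results

**Assumption 2.1.** $F$ is bounded below, and $\nabla F$, $\nabla^2F$ and $\nabla^3F$ are 1-Lipschitz.

Any finite Lipschitz constants reduce to this case on dividing $F$ by the largest.

**Definition 2.1.** Let $S_\gamma(a)$ be the span of the eigenvectors of $\nabla^2F(a)$ with eigenvalue at most $\gamma$. The point $a$ is *$(\varepsilon,\gamma,\kappa)$-stationary* if
$$\|\nabla F(a)\|\le\varepsilon,\qquad\nabla^2F(a)\succeq-\gamma I,\qquad\big\|\nabla^3F(a)|_{S_\gamma(a)}\big\|_F\le\kappa.$$

Fix $\gamma\in(0,1]$ and a sufficiently large absolute constant $c_0$. Set
$$\iota=c_0\log\frac{2d}\gamma,\quad\eta=\frac{\gamma}{d\iota^{15}},\quad b_0=\frac{\gamma^{3/2}}{d^2\iota^{25}},\quad K=\Big\lceil\frac{\iota}{\gamma\eta}\Big\rceil,\quad\kappa=d^{7/4}\iota^{17}\sqrt\gamma,$$
and take any
$$0<\varepsilon\le\sqrt\gamma\,b_0\,\iota^{-7}=\gamma^2d^{-2}\iota^{-32}.\tag{2}$$

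A *trial from $a$ at rate $\alpha$* runs (1) with $w_0=a$ and $b_k=b_0(1-\alpha\eta)^{-k}$. It *succeeds*, and stops, at the first $k\le K$ with $F(w_k)\le F(a)-db_0^2$. If there is no such $k$, it fails.

**Algorithm 1.** Start from $a=w_{\rm init}$. In round $j=1,2,\dots$:

1. Repeat $a\leftarrow a-\nabla F(a)$ until $\|\nabla F(a)\|\le\varepsilon$.
2. Run $\lceil\iota^7\log(2j^2/\delta)\rceil$ independent trials from $a$ at each of the rates $0$ and $\gamma$.
3. If a trial succeeds, replace $a$ by its last iterate. Otherwise output $a$.

**Theorem 2.1.** Under Assumption 2.1, for any $\delta\in(0,1)$, Algorithm 1 halts after
$$\widetilde O\left(\frac\Delta{\varepsilon^2}+\frac{d^4\Delta}{\gamma^5}+\frac d{\gamma^2}\right)$$
evaluations of $F$ and $\nabla F$. With probability at least $1-\delta$, its output is $(\varepsilon,\gamma,\kappa)$-stationary.

Trials at rate $0$ handle strict saddles. The main work concerns the trials at rate $\gamma$.

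**Theorem 2.2.** Suppose Assumption 2.1 holds, $\|\nabla F(a)\|\le\varepsilon$, $\nabla^2F(a)\succeq-\frac\gamma{100}I$ and $\|\nabla^3F(a)|_{S_\gamma(a)}\|_F>\kappa$. Then a trial from $a$ at rate $\gamma$ succeeds with probability at least $\iota^{-7}$.

Testing several scales recovers the exact conditions in the limit.

**Corollary 2.3.** Let $\gamma=2^{-J}$, and perform Step 2 with the parameters of every $\gamma'\in\{1,\frac12,\dots,\gamma\}$. The evaluation bound grows by a factor at most $J+1$. With probability at least $1-\delta$, the output is $(\varepsilon,\gamma',\kappa(\gamma'))$-stationary for all these $\gamma'$. Every limit point of such outputs as $J\to\infty$ satisfies the three exact conditions of Section 1.

## 3 Exponential Trapping at Constant Temperature

The iteration analyzed by Jin et al. (2021) keeps the noise level constant. No small constant level works for all functions.

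**Theorem 3.1.** There are absolute constants $c,c_1>0$ with the following property. Let $d\ge2$, $0<\eta\le1$ and $0<b^2\le c/d$. There is an $F$ satisfying Assumption 2.1 with
$$\nabla F(0)=0,\quad\nabla^2F(0)\succeq0,\quad\nabla^2F(0)e_1=0,\quad\nabla^3F(0)[e_1,e_1,e_1]=2c_1,$$
and a ball about $0$ containing no other critical point, such that the following holds. Run (1) from $w_0=0$ with $b_k\equiv b$. For every $n$, with probability at least $1-3(n+1)e^{-cd}$, the iterates $w_0,\dots,w_n$ all stay in this ball and satisfy $F(w_k)>F(0)-db^2$.

Near the origin, $F$ is a multiple of $x^3/3+(\lambda-x)\|y\|^2/2$, with $\lambda$ tuned to $b$. The noise keeps $\|y\|^2$ close to a positive constant. This tilts $x^3/3$ enough to give it a local minimum.

## A Setup for the Proofs

Taking $c_0$ large makes $\iota$ exceed any required absolute constant. We call a quantity *negligible* if it is at most $(d\iota/\gamma)^{O(1)}e^{-\Omega(\iota)}$. For large $c_0$, each negligible quantity below is at most $\iota^{-14}$. A sum of $K+1$ uniformly negligible terms is negligible.

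We use three standard facts.

**(F1)** (Bakry et al., 2014, Chapter 4.) The measure $\mathcal N(0,A^{-1})$ has Poincaré constant $1/\lambda_{\min}(A)$. Reweighting a measure by $e^{-D}$ and normalizing multiplies its constant by at most $e^{\sup D-\inf D}$. If $\pi\propto e^{-U}$ is a probability measure with $U$ smooth, the diffusion $dv=-\nabla U\,dt+\sqrt2\,dB$ does not explode. In time $t$ it contracts $\chi(\cdot\|\pi)$ by the factor $e^{-t/C_{\rm PI}(\pi)}$.

**(F2)** (Janson, 1997, Theorem 5.10.) A polynomial $f$ of degree at most three in a Gaussian vector satisfies $\|f\|_p\le(p-1)^{3/2}\|f\|_2$ for $p\ge2$.

**(F3)** (Davies, 1987.) Let $S_t$ be the semigroup of $dv=-\nabla U\,dt+\sqrt2\,dB$ killed on leaving a ball, and let $\mu=e^{-U}dv$ on that ball. For Lipschitz $f$,
$$\|e^fS_t\varphi\|_{L^2(\mu)}\le e^{t\|\nabla f\|_\infty^2}\|e^f\varphi\|_{L^2(\mu)}.$$

We compare trials with the following processes. Let $n\le K$ and $d/\gamma\le r^2\le d^2\iota^{10}/\gamma$. Let $U_0,\dots,U_{n-1}$ be smooth, with $\|\nabla U_k\|\le3r$ on $\mathbb B_r$. The associated *reference diffusion of radius $r$* is
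$$v(0)=0,\qquad dv=-\nabla U_k(v)\,dt+\sqrt2\,dB\quad\text{for }t\in[k\eta,(k+1)\eta).$$
Write $v_k=v(k\eta)$, and let $\zeta$ be the exit time from $\mathbb B_r$.

**Lemma A.1.** The probability that $\zeta\in(k\eta,(k+1)\eta]$ and $\|v_k\|\le r/2$ for some $k<n$ is negligible.

*Proof.* Before $\zeta$, the drift moves the process by at most $3r\eta\le r/4$ in one step. So some coordinate of the Brownian increment must reach $r/(4\sqrt{2d})$ in absolute value. For each $k$ this has probability at most $4d\,e^{-r^2/(64d\eta)}\le4d\,e^{-\iota^{15}/64}$. ∎

## B Proofs for Continuous Time

Throughout this section, $a$ satisfies the hypotheses of Theorem 2.2.

### B.1 The reference diffusion

Put
$$A=\nabla^2F(a)+\gamma I,\quad\pi=\mathcal N(0,A^{-1}),\quad C(v)=\tfrac16\nabla^3F(a)[v,v,v],\quad\sigma=\|C\|_{L^2(\pi)}.$$
Then $0.99\gamma I\preceq A\preceq2I$ and $\|\nabla C(v)\|\le\|v\|^2/2$.

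**Lemma B.1.** We have $\kappa/(7\gamma^{3/2})\le\sigma\le d/\gamma^{3/2}$.

*Proof.* Work in an eigenbasis of $A$, with eigenvalues $a_i$. Under $\pi$ we have $C=\frac16\sum\widehat T_{ijl}\xi_i\xi_j\xi_l$, where $\xi$ is standard Gaussian and $\widehat T_{ijl}=\partial_{ijl}F(a)/\sqrt{a_ia_ja_l}$. The component of $C$ along the Hermite polynomials of degree three has variance $\|\widehat T\|_F^2/6$. Since $a_i\le2\gamma$ on $S_\gamma(a)$, this gives $\sigma^2\ge\kappa^2/(48\gamma^3)$.

For the upper bound, $C$ has mean zero, so (F1) gives $\sigma^2\le(0.99\gamma)^{-1}\mathbb E_\pi\|v\|^4/4\le d^2/\gamma^3$. ∎

By (F2) with $p=\iota$ and Markov's inequality,
$$\pi(|C|>\iota^2\sigma)\le e^{-\iota}.\tag{3}$$
Choose a smooth odd function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$ and $|\psi|\le2$. Define
$$\widetilde C=\iota^2\sigma\,\psi\big(C/(\iota^2\sigma)\big),\qquad\widetilde\sigma=\|\widetilde C\|_{L^2(\pi)}.$$
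By (3), Cauchy–Schwarz and (F2) with $p=4$, we have $\sigma/2\le\widetilde\sigma\le\sigma$.

With $b_k=b_0(1-\gamma\eta)^{-k}$, define three indices:

- $k_1$ is the first $k$ with $b_k\ge d\iota^8b_0=\gamma^{3/2}/(d\iota^{17})$;
- $k_2$ is the first $k$ with $b_k\sigma\ge\iota^{-3}$;
- $k_3$ is the first $k$ with $q_k\ge d\iota^8$, where $q_k=2b_k/b_{k_2}$.

Lemma B.1 gives $b_{k_1}\sigma\le2\iota^{-17}$, so $0<k_1<k_2<k_3$. Each threshold is overshot by a factor at most two. Hence
$$b_{k_3}\le2d\iota^5/\sigma\le\gamma d^{-3/4}\iota^{-11}.\tag{4}$$
Since $b_K\ge b_0e^\iota\ge1$, we have $k_3\le K$.

Let $R^2=d\iota^{10}/\gamma$ and
$$U_k(v)=\tfrac12A[v,v]+\begin{cases}0,&k<k_1,\\ b_k\widetilde C(v),&k_1\le k<k_2,\\ b_kC(v),&k_2\le k\le k_3.\end{cases}$$
By (4), $b_kR\le1$, so $\|\nabla U_k\|\le3R$ on $\mathbb B_R$. These potentials define a reference diffusion of radius $R$ with $n=k_3$. Up to time $k_2\eta$ it is defined on all of $\mathbb R^d$, and we write $\nu_k$ for the law of $v_k$ without stopping.

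### B.2 The gain from the Poincaré inequality

For $k\ge k_2$, let $\mu_k$ be the unnormalized measure $e^{-b_kC}\pi$ on $\mathbb B_R$. Let
$$E_0=\{v:\|v\|\le R/4,\ |C(v)|\le\iota^2\sigma\}.$$

**Lemma B.2.** For $t\in[k_1\eta,k_2\eta]$ and every Borel set $E$, we have $\mathbb P(v(t)\in E)\le2\sqrt{\pi(E)}$. Moreover,
$$\Big\|\mathbf 1_{E_0}\frac{d\nu_{k_2}}{d\mu_{k_2}}\Big\|_{L^2(\mu_{k_2})}\le1-\frac{\iota^{-6}}{80}.$$

*Proof.* For $k_1\le k\le k_2$, let $\pi_k=e^{-b_k\widetilde C}\pi/Z_k$ be normalized, and put $y_k=\chi(\nu_k\|\pi_k)$. In this range $|b_k\widetilde C|\le4/\iota$, so (F1) gives $C_{\rm PI}(\pi_k)\le1/(0.98\gamma)$.

*Initial value.* With $t=k_1\eta$, we have $\nu_{k_1}=\mathcal N(0,A^{-1}(I-e^{-2At}))$, and
$$e^{-1.98\gamma t}\le(1-\gamma\eta)^{k_1}\le1/(d\iota^8).$$
Therefore $d\nu_{k_1}/d\pi\le\det(I-e^{-2At})^{-1/2}\le1+\iota^{-8}$. Since $|b_{k_1}\widetilde C|\le4\iota^{-15}$, we get $d\nu_{k_1}/d\pi_{k_1}\le1+2\iota^{-8}$. Thus $y_{k_1}\le2\iota^{-4}$.

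*One step.* Put $h=\gamma\eta$. By (F1), $\chi(\nu_{k+1}\|\pi_k)\le e^{-0.98h}y_k$. Next,
$$\frac{d\pi_k}{d\pi_{k+1}}=\frac{e^D}{\pi_{k+1}(e^D)},\qquad D=hb_{k+1}\widetilde C,\qquad|D|\le4h/\iota.$$
This ratio is at most $e^{8h/\iota}$, and
$$\chi(\pi_k\|\pi_{k+1})\le e^{8h/\iota}\|D\|_{L^2(\pi_{k+1})}\le1.01\,hb_{k+1}\widetilde\sigma.$$
Write $\nu_{k+1}-\pi_{k+1}=(\nu_{k+1}-\pi_k)+(\pi_k-\pi_{k+1})$. The triangle inequality gives
$$y_{k+1}\le e^{4h/\iota-0.98h}y_k+1.01\,hb_{k+1}\widetilde\sigma\le(1-0.95h)y_k+1.01\,hb_{k+1}\widetilde\sigma.$$
We have $b_k=(1-h)b_{k+1}$ and $0.55(1-0.95h)(1-h)+1.01h\le0.55$. By induction,
$$y_k\le y_{k_1}+0.55\,b_k\widetilde\sigma.$$

*Conclusion.* Let $s=b_{k_2}\widetilde\sigma\in[\iota^{-3}/2,2\iota^{-3}]$. Then $y_k\le0.6s$ throughout. The divergence from $\pi_k$ does not increase during step $k$, and $d\pi_k/d\pi\le e^{8/\iota}$. Cauchy–Schwarz now gives the first claim.

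Since $\widetilde C$ is odd, $Z_{k_2}=\mathbb E_\pi\cosh(b_{k_2}\widetilde C)\ge1+s^2/2$. On $E_0$ we have $\mu_{k_2}=Z_{k_2}\pi_{k_2}$. The square of the norm in the second claim is therefore at most
$$\frac{1+y_{k_2}^2}{Z_{k_2}}\le\frac{1+0.36s^2}{1+0.5s^2}\le1-\frac{s^2}{10}.$$
Take square roots and use $s^2\ge\iota^{-6}/4$. ∎

### B.3 The hitting-time potential

For $k_2\le k\le k_3$, let
$$G_k=\{v\in\mathbb B_R:U_k(v)>-2d\}$$
be the set of points above the target level. The Lebesgue density of $\mu_k$ is $e^{-U_k}$ times the Gaussian normalizing factor, which is at most one because $A\preceq2I$. Hence
$$\mu_k(G_k)\le e^{2d}(2R)^d\le e^{d\iota}.\tag{5}$$
Let $\mathcal S_n$ be the event that $v_{k_2}\in E_0$, $\zeta>n\eta$, and $v_k\in G_k$ for all $k_2\le k\le n$.

**Lemma B.3.** Let $k_2\le n\le k_3$, and let $E\subset G_n$ be a Borel set at distance at least $\ell\ge0$ from $E_0$. Then
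$$\mathbb P(\mathcal S_n,\ v_n\in E)\le\Big(1-\frac{\iota^{-6}}{80}\Big)\exp\Big(\frac{d\iota-\gamma\ell^2/2}{q_n}\Big).$$

*Proof.* Let $S_k$ be the time-$\eta$ transition operator for $U_k$, killed on leaving $\mathbb B_R$. Define the potential by
$$\Phi_n=\mathbf 1_E,\qquad\Phi_k=\mathbf 1_{G_k}S_k\Phi_{k+1}.$$
Thus $\Phi_k(v)$ is the probability, starting from $v$ at step $k$, of ending in $E$ without hitting the target or leaving the ball.

Fix $\beta\ge0$, and put $f=-\beta\operatorname{dist}(\cdot,E_0)$ and $\theta=b_{k_2}/2$. Since $b_k=\theta q_k$,
$$N_k:=\|e^f\Phi_k\|_{L^{q_k}(\mu_k)}=\|e^{f-\theta C}\Phi_k\|_{L^{q_k}(\pi)}.$$

For $q\ge2$ and $\varphi\ge0$, Jensen's inequality gives $(S_k\varphi)^{q/2}\le S_k(\varphi^{q/2})$. Apply (F3) with weight $qf/2$ and raise the result to the power $2/q$:
$$\|e^fS_k\varphi\|_{L^q(\mu_k)}\le e^{\eta q\beta^2/2}\|e^f\varphi\|_{L^q(\mu_k)}.$$
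Because $\pi$ is a probability measure and $2\le q_k\le q_{k+1}$, we obtain
$$N_k\le e^{\eta q_k\beta^2/2}\|e^{f-\theta C}\Phi_{k+1}\|_{L^{q_k}(\pi)}\le e^{\eta q_k\beta^2/2}N_{k+1}.$$
The geometric sum $\sum_{k<n}\eta q_k$ is at most $q_n/\gamma$. Iterating and using (5),
$$N_{k_2}\le\exp\Big(\frac{q_n\beta^2}{2\gamma}-\beta\ell+\frac{d\iota}{q_n}\Big).$$
Choose $\beta=\gamma\ell/q_n$.

By the Markov property, the probability in the statement is at most $\int_{E_0}\Phi_{k_2}\,d\nu_{k_2}$. Since $f=0$ on $E_0$ and $q_{k_2}=2$, Cauchy–Schwarz and Lemma B.2 bound this integral by $(1-\iota^{-6}/80)N_{k_2}$. ∎

**Theorem B.4.** With probability at least $\iota^{-6}/100$, there is a $k\in[k_2,k_3]$ with $k\eta<\zeta$ and $U_k(v_k)\le-2d$.

*Proof.* The following three events have negligible probability.

1. Some $k\le k_2$ has $\|v_k\|>R/4$, or $v_{k_2}\notin E_0$. For $k\le k_1$, the vector $v_k$ is a centered Gaussian with covariance at most $A^{-1}$, so Gaussian tail bounds apply. For larger $k$, combine the same tail bounds and (3) with Lemma B.2.
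2. The event of Lemma A.1.
3. For some $n\in[k_2,k_3]$, the event $\mathcal S_n$ holds and $\|v_n\|>R/2$. Apply Lemma B.3 with $\ell=R/4$. Since $q_n\le2d\iota^8$, each $n$ contributes at most $\exp((d\iota-d\iota^{10}/32)/q_n)\le e^{-\iota}$.

Suppose none of these occurs and there is no $k$ as in the statement. By induction on $k\le k_3$, we have $\zeta>k\eta$ and $\|v_k\|\le R/2$. Hence $\mathcal S_{k_3}$ holds. Lemma B.3 with $E=G_{k_3}$ and $\ell=0$ gives
$$\mathbb P(\mathcal S_{k_3})\le(1-\iota^{-6}/80)\exp(\iota^{-7})\le1-\iota^{-6}/90.$$
Adding the three negligible probabilities proves the theorem. ∎

## C Proofs for Section 2

### C.1 Discretization

For a trial from $a$ at rate $\alpha\in\{0,\gamma\}$, with $\|\nabla F(a)\|\le\varepsilon$, put
$$x_k=\frac{w_k-a}{b_k},\qquad W_k(v)=\alpha v+\frac{\nabla F(a+b_kv)}{b_k}.$$
For the analysis, we let the iteration continue after a success.

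**Lemma C.1.** Consider a reference diffusion of radius $r$ with $n$ steps, and let
$$\mathcal E=\mathbb E\int_0^{\zeta\wedge n\eta}\big\|(W_k-\nabla U_k)(v(t))\big\|^2dt,\qquad k=\lfloor t/\eta\rfloor.$$
For any Borel sets $D_k\subset\mathbb B_r$,
$$\mathbb P(\exists k\le n:x_k\in D_k)\ge\mathbb P(\exists k\le n:k\eta<\zeta,\ v_k\in D_k)-\sqrt{\mathcal E}-O(\iota^{-7}).$$

*Proof.* Subtracting $a$ from (1) and dividing by $b_{k+1}$ gives
$$x_{k+1}=x_k-\eta\widehat W_k(x_k)+\sqrt{2\eta}\,\xi_k,\qquad\widehat W_k(v)=\alpha v+(1-\alpha\eta)\frac{\nabla F(a+b_kv)}{b_k}.$$
Interpolate this chain by Brownian motion, with the drift frozen on each step. Stop both processes on leaving $\mathbb B_r$.

The stopped drifts are bounded, so Girsanov's theorem applies. The relative entropy of the reference path law with respect to the interpolated path law is
$$\frac14\,\mathbb E\int_0^{\zeta\wedge n\eta}\|\widehat W_k(v_k)-\nabla U_k(v(t))\|^2dt.$$
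The map $\widehat W_k$ is 2-Lipschitz, and $\|\widehat W_k-W_k\|\le\eta(\varepsilon/b_0+r)\le2\eta r$ on $\mathbb B_r$. Also,
$$\mathbb E\big[\mathbf 1_{t<\zeta}\|v(t)-v_k\|^2\big]\le18\eta^2r^2+4\eta d.$$
Since $n\eta\le2\iota/\gamma$, the relative entropy is at most
$$\frac{\mathcal E}2+O\Big(\frac\iota\gamma(\eta^2r^2+\eta d)\Big)=\frac{\mathcal E}2+O(\iota^{-14}).$$
Pinsker's inequality finishes the proof. ∎

### C.2 Proof of Theorem 2.2

Use the reference diffusion of Section B. On $\mathbb B_R$, Taylor's theorem gives
$$\|W_k(v)-Av-b_k\nabla C(v)\|\le\varepsilon/b_k+b_k^2R^3/6.$$
Up to an absolute factor, $\mathcal E$ is bounded by the sum of four contributions.

- The gradient at $a$ contributes $\sum_k\eta\varepsilon^2/b_k^2\le\varepsilon^2/(\gamma b_0^2)\le\iota^{-14}$, by (2).
- The Taylor remainder contributes $\sum_{k<k_3}\eta b_k^4R^6\le b_{k_3}^4R^6/\gamma\le\iota^{-14}$, by (4).
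- Omitting the cubic before $k_1$ contributes $\sum_{k<k_1}\eta b_k^2R^4\le b_{k_1}^2R^4/\gamma\le4\iota^{-14}$.
- Truncating the cubic between $k_1$ and $k_2$ changes the drift by at most $R$, and only where $|C|>\iota^2\sigma$. This contribution is negligible by (3) and Lemma B.2.

Thus $\mathcal E=O(\iota^{-14})$. By Theorem B.4 and Lemma C.1, with probability at least $\iota^{-6}/100-O(\iota^{-7})\ge\iota^{-7}$, some $k\in[k_2,k_3]$ has $x_k\in\mathbb B_R$ and $U_k(x_k)\le-2d$.

For this $k$, Taylor's theorem and $\nabla^2F(a)\preceq A$ give
$$\frac{F(w_k)-F(a)}{b_k^2}\le U_k(x_k)+\frac{\varepsilon R}{b_0}+\frac{b_{k_3}^2R^4}{24}\le-2d+2\sqrt d\,\iota^{-2}\le-d.$$
Since $b_k\ge b_0$, the trial succeeds. ∎

### C.3 Strict saddles

Escape from strict saddles is known (Jin et al., 2021). We include a proof for our parameters.

**Lemma C.2.** If $\|\nabla F(a)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2F(a))<-\gamma/100$, then a trial from $a$ at rate $0$ succeeds with probability at least $1/2$.

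*Proof.* Let $H=\nabla^2F(a)$ have eigenvalues $\lambda_i$, the least being $\lambda_1=-\omega$. Let $n$ be the first index with $e^{2\omega n\eta}\ge d\iota$. Then $e^{2\omega n\eta}\le2d\iota$ and $n\le K$. Take $U_k=\frac12H[v,v]$ and $r^2=d^2\iota^3/\gamma$.

In an eigenbasis, the coordinates of $v(t)$ are independent centered Gaussians. For $t\le n\eta$, their variances satisfy $2\int_0^te^{-2\lambda_iu}du\le200d\iota/\gamma$. Gaussian tail bounds and Lemma A.1 show that $\mathbb P(\zeta\le n\eta)$ is negligible.

For a standard Gaussian vector $\xi$,
$$H[v_n,v_n]=\sum_i(1-e^{-2\lambda_in\eta})\xi_i^2\le\|\xi\|^2-d\iota\,\xi_1^2.$$
With probability at least $0.8$, we have $\|\xi\|^2\le10d$ and $|\xi_1|\ge0.1$. In that case $\frac12H[v_n,v_n]\le-2d$.

On $\mathbb B_r$ we have $\|W_k-\nabla U_k\|\le\varepsilon/b_0+b_0r^2/2$, so $\mathcal E=O(\iota^{-13})$. By Lemma C.1, with probability at least $1/2$, both $x_n\in\mathbb B_r$ and $\frac12H[x_n,x_n]\le-2d$. Then
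$$\frac{F(w_n)-F(a)}{b_0^2}\le-2d+\frac{\varepsilon r}{b_0}+\frac{b_0r^3}6\le-d.\qquad∎$$

### C.4 Proofs of Theorem 2.1 and Corollary 2.3

*Proof of Theorem 2.1.* Each gradient step in Step 1 lowers $F$ by at least $\varepsilon^2/2$. Each successful round lowers it by at least $db_0^2$. So there are at most $2\Delta/\varepsilon^2$ such gradient steps and at most $1+\Delta/(db_0^2)=\widetilde O(1+d^3\Delta/\gamma^3)$ rounds. The trials of one round use $\widetilde O(K)=\widetilde O(d/\gamma^2)$ evaluations. This proves the evaluation bound.

Suppose the point tested in round $j$ is not $(\varepsilon,\gamma,\kappa)$-stationary. Its gradient has norm at most $\varepsilon$, so either Lemma C.2 or Theorem 2.2 applies to it. Conditionally on the past, all trials of that round fail with probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$. ∎

*Proof of Corollary 2.3.* As $\gamma'$ increases, $b_0$ and the bound in (2) increase, while $K$ and $\iota$ do not. The preceding proof therefore applies, with at most $J+1$ times as many trials in each round.

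Now let outputs $a_J$ with the stated guarantee converge to $a$ along a subsequence. Then $\nabla F(a)=0$ and $\nabla^2F(a)\succeq0$. Fix a dyadic $\gamma'$ below all positive eigenvalues of $\nabla^2F(a)$. The projection onto $S_{\gamma'}(a_J)$ converges to the projection onto $\ker\nabla^2F(a)$. Hence $\nabla^3F(a)$ has Frobenius norm at most $\kappa(\gamma')$ on this kernel. Let $\gamma'\to0$. ∎

## D Proof for Section 3

*Proof of Theorem 3.1.* Put $m=d-1$ and $z=1/100$, and write $w=(x,y)\in\mathbb R\times\mathbb R^m$. Let $\rho$ be a fixed smooth, compactly supported function on $\mathbb R$ that equals one on $[0,1]$. Define
$$F(w)=c_1\rho(\|w\|^2)\Big(\frac{x^3}3+\frac{(\lambda-x)\|y\|^2}2\Big),\qquad\lambda^3=\frac{mb^2}{c_1z}.$$
A small absolute constant $c_1\le1$ makes Assumption 2.1 hold for all $d$ and all $\lambda\le1$. Choose $c$ so that $\lambda\le z/4$. The derivatives at the origin are as stated, and the origin is the only critical point in $\mathbb B_{\lambda/2}$.

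Write $w=\lambda(X,Y)$, $Z=\|Y\|^2$ and $h=c_1\eta\lambda\le z/4$. In $\mathbb B_{\lambda/2}$, the iteration reads
$$X'=X+h\Big(\frac Z2-X^2\Big)+\sqrt{\frac{2hz}m}\,\xi,\qquad Y'=(1-h(1-X))Y+\sqrt{\frac{2hz}m}\,\xi'.$$
In particular,
$$\mathbb E[Z'-Z]=-h(1-X)\big(2-h(1-X)\big)Z+2hz.$$

Consider the three functions
$$f_1=Z-3z,\qquad f_2=X-\tfrac14,\qquad f_3=-X-Z/8,$$
and the region $\mathcal R=\{\max_if_i<z\}$. In $\mathcal R$ we have $Z<4z$ and $-1.5z<X<0.26$. Hence $w\in\mathbb B_{\lambda/2}$ and $F(w)\ge-c_1\lambda^3(1.5z)^3/3>-db^2$. It remains to bound the probability of leaving $\mathcal R$.

Within $\mathcal R$ we have $|\mathbb E[f_i'-f_i]|\le h$. When $f_i\ge0$, its drift is at most $-hz/5$:

- If $f_1\ge0$, the drift is at most $h(2z-Z)\le-hz$.
- If $f_2\ge0$, it is at most $h(2z-1/16)\le-hz$.
- If $f_3\ge0$, then $-1.5z<X\le0$. The drift is at most $-h\big(\frac Z2-X^2-\frac{(1-X)Z}4+\frac z4\big)\le-hz/5$.

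The centered increment of $f_i$ is the sum of a Gaussian of variance $O(h/m)$ and a bounded multiple of $(2hz/m)(\|\xi'\|^2-m)$. By Cauchy–Schwarz and the Gaussian and chi-square moment generating functions, for $0\le\theta\le m$,
$$\log\mathbb E\,e^{\theta(f_i'-f_i)}\le\theta\,\mathbb E[f_i'-f_i]+O(\theta^2h/m).$$
Take $\theta=c_2m$ for a small absolute constant $c_2$. If $f_i\ge0$, then $\mathbb Ee^{\theta f_i'}\le e^{\theta f_i}$. If $f_i<0$, then $\mathbb Ee^{\theta f_i'}\le e^{2\theta h}\le e^{\theta z/2}$. So throughout $\mathcal R$,
$$\mathbb Ee^{\theta f_i'}\le e^{\theta f_i}+e^{\theta z/2}.$$

Stop the iteration when it leaves $\mathcal R$. Since $f_i\le0$ at the origin, the stopped process satisfies $\mathbb Ee^{\theta f_i}\le(n+1)e^{\theta z/2}$ at step $n$. On exit, some $f_i$ is at least $z$. By Markov's inequality, the exit probability is at most $3(n+1)e^{-\theta z/2}$. This is the claimed bound for $c\le c_2z/4$. ∎
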